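# Approximate Counting for Bounded-Width Joins in Sublinearly Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributed algorithm that follows a join tree can need a number of rounds linear in the length of the query. Flattening the tree saves rounds, but on a chain query it creates tables at least quadratic in the input. This paper shows that approximate counting admits polynomial savings in rounds with communication arbitrarily close to linear in the input.

Let $Q$ be a full join of $n$ relations, given with a generalized hypertree decomposition of constant width $w$ and intersection width $iw$. Let $\mathrm{IN}\ge n$ be the input size, let machines have memory $\mathrm{IN}^{\Omega(1)}$, and let tuples carry numeric attributes. For all constants $0<\alpha<1$ and $\delta>0$, we give randomized MapReduce algorithms with communication $n^{O(1)}\mathrm{IN}^{w+\alpha\cdot iw+\delta}$ that, with high probability:

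1. Estimate the number of answers, and the number of answers that use each input tuple, with relative error $\mathrm{IN}^{-k}$ in $O(n^{1-\alpha}+k\log^2 n)$ rounds, for any $1\le k=O(n)$.
2. Draw a nearly uniform answer in $O(n^{1-\alpha})$ rounds.

If the output size $\mathrm{OUT}$ is polynomial in $\mathrm{IN}$, then $O(n^{1-\alpha})$ rounds also suffice to count exactly and, with $n^{O(1)}\mathrm{OUT}$ more communication, to list the join. All of these results come from an algorithm that applies a long product of nonnegative matrices to a nonnegative vector, with small relative error in every entry, without forming the dense products.

## 1 Introduction

Afrati, Joglekar, Ré, Salihoglu and Ullman [1] asked how much communication a distributed join algorithm can save by running more rounds. Their algorithm GYM runs Yannakakis's algorithm [20] on a generalized hypertree decomposition (GHD). On a GHD of width $w$ it takes $O(n)$ rounds and works with tables of size $\mathrm{IN}^w$. Their transformation Log-GTA brings the rounds down to $O(\log n)$ and raises the width to $\max(w,3iw)$. The same two options are available for counting and other aggregates [14].

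Rearranging the decomposition cannot give a gradual tradeoff. Consider the chain query
$$C_n=R_1(A_0,A_1)\bowtie\cdots\bowtie R_n(A_{n-1},A_n).$$
Its width-1 GHDs have depth $\Theta(n)$ [1], so any GHD of depth $o(n)$ has width at least 2. In matrix terms, counting the answers of $C_n$ means pushing a vector through $n$ sparse matrices. To skip several steps one multiplies the matrices in advance, and their product can have $\Theta(\mathrm{IN}^2)$ nonzero entries.

Sampling entries of these products does not immediately help. The vector's entries can differ by factors of $\mathrm{IN}^{\Theta(n)}$, and which matrix entries matter depends on the vector that has yet to arrive. Our algorithm narrows down these entries in a constant number of recursive stages.

### 1.1 Counting and Sampling

▶ **Main Result 1.** Fix constants $0<\alpha<1$ and $\delta>0$. Let $Q$ be a full join of $n\le\mathrm{IN}$ relations with a GHD of constant width $w$ and intersection width $iw$. With memory $\mathrm{IN}^{\Omega(1)}$ per machine and $1\le k=O(n)$, the number of answers of $Q$ can be estimated with relative error $\mathrm{IN}^{-k}$, with high probability, in $O(n^{1-\alpha}+k\log^2n)$ rounds and $n^{O(1)}\mathrm{IN}^{w+\alpha\cdot iw+\delta}$ communication.

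The algorithm also allows positive tuple weights, and it estimates the contribution of every input tuple. Section 7 derives algorithms for sampling, exact counting and listing from it.

| Method for counting $C_n$ | Rounds | Data moved | Result |
|---|---|---|---|
| Follow the join tree | $O(n)$ | $\mathrm{IN}$ | exact |
| Premultiply blocks of $\sqrt n$ relations | $O(\sqrt n)$ | $\mathrm{IN}^2$ | exact |
| Materialize the Log-GTA bags | $O(\log n)$ | $\mathrm{IN}^3$ | exact |
| This paper, $k$ constant | $O(n^{1-\alpha})$ | $\mathrm{IN}^{1+\alpha+\delta}$ | relative error $\mathrm{IN}^{-k}$ |

**Table 1** Costs with sorting-based operations. Factors polynomial in $n$ are omitted.

▶ **Example 1.** For $C_n$, or any acyclic query, communication exponent $1.01$ suffices for $O(n^{0.991})$ rounds. Exponent $1.51$ suffices for $O(\sqrt n)$ rounds. For every $\gamma>0$, some exponent below 2 suffices for $O(n^\gamma)$ rounds.

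▶ **Example 2.** The triangle chain $TC_n$ of [1] has $w=2$ and $iw=1$. Its answers can be approximately counted in $O(\sqrt n)$ rounds with communication exponent $2.51$.

The hidden constants and the degree of $n^{O(1)}$ depend on $\alpha$ and $\delta$, and they are large. We do not prove that the tradeoff is optimal.

### 1.2 Path Sums in Layered Graphs

▶ **Main Result 2.** Fix $\alpha$ and $\delta$ as above. Consider a graph with $L$ layers, at most $N\ge L$ vertices, and $m$ vertices and edges in total. Let its edge weights and source values be nonnegative. With memory $N^{\Omega(1)}$ per machine and $1\le k\le N^{O(1)}$, the total weight of the paths arriving at each vertex can be estimated with relative error $N^{-k}$, with high probability, in $O(L^{1-\alpha}+k\log L)$ rounds and $k\,L^{O(1)}mN^{\alpha+\delta}$ communication.

For example, this computes the $L$-step distribution of a Markov chain with small relative error on every state, including states of exponentially small probability.

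The proof has two parts. Section 4 shows that estimates correct up to a factor $N^{O(1)}$ can be made accurate in $O(\log^2L)$ rounds. Sections 5 and 6 produce such estimates.

The measure of progress in the second part is a *hint*: a known level at each vertex that is exceeded by the contributions of fewer than $\Delta$ vertices. A hint with $\Delta>N$ says nothing, and a hint with $\Delta=1$ is an estimate up to $N^{O(1)}$. Given a hint, we preprocess all blocks of layers simultaneously. When the vector later reaches a block, the preprocessing yields hints there with polynomially smaller $\Delta$.

## 2 Related Work

**Distributed Joins and Aggregates.** The closest work is GYM [1] and its extension to aggregates by Joglekar, Puttagunta and Ré [14]. Beame, Koutris and Suciu [3] prove logarithmic round lower bounds for chain queries in a tuple-based model. Hu and Yi [12] optimize the load of acyclic joins, treating the query as constant. Bodlaender and Hagerup [4] determine the tradeoff between width and diameter for tree decompositions. There, too, the diameter stays linear in the worst case until the width roughly doubles. We know of no published algorithm that approximates the count of $C_n$ on all inputs in $o(n)$ rounds with communication exponent below 2.

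**Parallel Reachability.** Deciding which path sums are nonzero is directed reachability. On sparse graphs with subquadratic work, the depth bounds of [2, 8, 11, 13, 19] are powers of the number of vertices, so they give no saving when $L=N^{o(1)}$. Hesse [10] shows that reducing the diameter by adding shortcuts can require almost quadratically many edges. Kogan and Parter [15] obtain polylogarithmic depth with work governed by the size of the transitive closure. These algorithms do not count paths.

We borrow several ideas from this literature and from sketching:

- random pivots [8, 19];
- estimating reachable sets by sampling [5];
- peeling by closure degree in alternating directions [15], of which Lemma 9 is a weighted counterpart;
- identifying an isolated element from the bits of its name [7].

**Random Walks and Linear Systems.** Section 4 adapts known methods. Sparsified repeated squaring appears in Peng and Spielman [17]. Moving gradually from an easy Markov chain to the desired one appears in Cohen et al. [6] and, for massively parallel computation, in Łącki et al. [16]. Lemma 6 is classical iterative refinement. Our main contribution is to obtain the starting estimate that these methods need, for arbitrary nonnegative weights.

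## 3 Preliminaries

### 3.1 Generalized Hypertree Decompositions

A GHD of $Q$ is a rooted tree in which each node $v$ has a set of attributes $\chi(v)$ and a set of relations $\lambda(v)$ covering $\chi(v)$. The attributes of each relation lie in some $\chi(v)$, and the nodes containing any given attribute form a subtree. The width is $w=\max_v|\lambda(v)|$.

Let $\mathrm{sep}(v)$ be the set of attributes that $v$ shares with its parent; it is empty at the root. The intersection width $iw$ is the least positive integer such that every $\mathrm{sep}(v)$ is covered by $iw$ relations. We may assume that the tree has $O(n)$ nodes [1, Lemma 7]. Self-joins are handled by copying relations.

### 3.2 Cost Model and Assumptions

We use the MapReduce model of [1]. Mappers route tuples to reducers, each reducer receives at most $M$ tuples per round, and communication is the total number of tuples sent and written. We assume the following.

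1. $M=\mathrm{IN}^{\Omega(1)}$, $2\le n\le\mathrm{IN}$, and $w=O(1)$.
2. A tuple may carry $O(1)$ extra identifiers and numbers.
3. "With high probability" (w.h.p.) means with probability $1-\mathrm{IN}^{-C}$ for any desired constant $C$. Our algorithms may return a wrong answer with the remaining probability.

The proofs use exact arithmetic. Outside Lemma 6, arithmetic on weights involves no subtraction, and floating-point numbers with $O(k\log\mathrm{IN})$ bits suffice for the join algorithms.

### 3.3 Basic Operations

▶ **Lemma 3** ([9]). *A collection of $X$ tuples can be sorted, and its prefix sums computed, w.h.p. in $O(\lceil\log_MX\rceil)$ rounds and $O(X\lceil\log_MX\rceil)$ communication.*

Grouping, lookups, weighted sampling and sparse vector–matrix products reduce to these operations under any skew. So do binary joins, with $X$ counting both input and output. On data of polynomial size, each takes $O(1)$ rounds and linear communication. Independent computations run side by side, with tuples tagged by the computation they belong to.

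### 3.4 Layered Graphs

Sections 4–6 concern a graph with $L\ge2$ nonempty layers, in which edges go from one layer to the next. It has at most $N$ vertices and size $m=|V|+|E|$, and $M=N^{\Omega(1)}$. In these sections w.h.p. refers to $N$.

Let $A$ be the nonnegative matrix of edge weights and let $K=I+A+A^2+\cdots$. Thus $K(u,y)$ is the total weight of the paths from $u$ to $y$. A *source* is a nonnegative row vector $s$, and its *solution* is $x=sK=s+xA$. Splitting paths at an intermediate vertex gives
$$K(u,v)K(v,y)\le K(u,y),\qquad K^2\le LK. \tag{1}$$

A *block* is an interval of layers. A path between two vertices of a block stays inside it, so we also write $K$ for the restriction to a block. Inequalities and reciprocals of vectors are entrywise. For a set $S$ of vertices, $h|_S$ equals $h$ on $S$ and is zero elsewhere.

We fix a large constant integer $c$ and put
$$\theta=\lceil(2N)^{1/c^2}\rceil,\qquad a=\lceil L^{1/c^2}\rceil.$$
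Let $\Lambda=\Theta(\log N)$ be an odd integer with a sufficiently large constant factor.

### 3.5 Rough Comparisons

We write $h\preceq h'$ if $h\le N^{O(1)}h'$, and $h\approx h'$ if this holds in both directions. The symbols $\Gamma,\Gamma_0,\ldots$ denote thresholds of size $N^{O(1)}$.

The exponents may depend on $c$ and on the exponents assumed of a procedure's inputs. They do not depend on $N$, $L$ or the data, so the algorithm can know them. We chain only a constant number of rough comparisons. In loops whose length grows with $L$, we track errors explicitly.

A vector $h$ is *closed* if $h(u)K(u,y)\preceq h(y)$ for all $u,y$. In that case $hK\approx h$. Solutions are closed by (1), and so is the sum of two closed vectors.

Given positive vectors $h,h'$ and a threshold $\Gamma$, consider the set of pairs
$$\{(u,y):h(u)K(u,y)>\Gamma h'(y)\}. \tag{2}$$
We say that $(h,h')$ has *in-degree below $D$* if, for some $\Gamma$, each $y$ is the second member of fewer than $D$ such pairs. *Out-degree* is defined in the same way for $u$. Both properties survive when $h$ is lowered or $h'$ is raised in the sense of $\preceq$.

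**Mirror images.** Reversing all edges and taking reciprocals preserves closedness of positive vectors. It turns $(h,h')$ into $(1/h',1/h)$ and exchanges in-degree with out-degree. The *mirror image* of a statement is the one obtained in this way.

## 4 From Rough Estimates to Accurate Ones

In this section $s$ is a source whose solution $x$ is positive.

▶ **Lemma 4.** *Given $z$ with $z/\beta\le x\le\beta z$ and $0<\eta\le1/2$, we can w.h.p. compute $x$ with relative error $\eta$ in $O(\log L)$ rounds and $O(m(\beta L\Lambda/\eta)^5)$ communication.*

**Proof.** Add a path $o_0,\ldots,o_L$ of unit weights, with $o_i$ in layer $i$. Add an edge of weight $s(v)$ from $o_{i-1}$ to each original vertex $v$ of layer $i$, and set $x(o_i)=z(o_i)=1$. The restrictions of $x$ to the layers now satisfy $x_i=x_{i-1}A_i$, where $A_i$ holds the edges entering layer $i$.

Put $\eta'=\eta/(8L)$ and $p=\lceil3\beta^2\Lambda/\eta'^2\rceil$. To *sparsify* a nonnegative matrix $B$ whose rows are layer $i$, treat each nonzero column $y$ as follows. Let $\zeta=\sum_u z(u)B(u,y)$. Draw $p$ independent rows, choosing $u$ with probability $z(u)B(u,y)/\zeta$. Each draw of $u$ adds $\zeta/(pz(u))$ to $\hat B(u,y)$.

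Then $(x_i\hat B)(y)$ is $\zeta$ times an average of $p$ independent variables in $[1/\beta,\beta]$, and its mean is $(x_iB)(y)$. By the Chernoff bound, w.h.p. $x_i\hat B=(1\pm\eta')x_iB$.

Sparsify each $A_i$. Then, for dyadic intervals of increasing length, multiply the matrices of the two halves and sparsify the product. A product has at most $p^2$ terms per column. By induction and nonnegativity, the matrix for the interval from $i$ to $j$ maps $x_i$ to $(1\pm\eta')^{2(j-i)-1}x_j$.

Finally, estimate each $x_j$ from $x_{j'}$, where $j'$ is $j$ with its lowest nonzero bit cleared. This takes $O(\log L)$ parallel steps. The total error factor is $(1\pm\eta')^{2L}$, which lies within $1\pm\eta$. ◀

Lemma 4 is affordable only when $\beta$ is a small power of $N$. The next lemma removes this restriction. We call its procedure *polishing*.

▶ **Lemma 5.** *Given $z\approx x$, we can w.h.p. compute $x$ with relative error $1/(4L)$ in $O(\log^2L)$ rounds and $O(m(\theta L\Lambda)^{11})$ communication.*

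**Proof.** Rescale $z$ so that $x/\Gamma\le z\le x$, where $\Gamma\ge\theta^2$, and put $H=\ln(L\Gamma)$. For $\tau\ge0$, let $y_\tau$ be the solution for the source $z$ after every edge weight is multiplied by $e^{-\tau}$. By (1),
$$z\le y_\tau\le y_0\le xK\le Lx\le e^Hz.$$
In particular, $z\le y_H\le z+e^{-H}y_0\le2z$.

Each function $\tau\mapsto\ln y_\tau(v)$ is nonincreasing. It is also convex, being the logarithm of a sum of exponentials. Put $\kappa=(\ln\theta)/H$, so that $\Omega(1)\le\kappa\le1/2$. Then
$$y_\tau\le y_{(1-\kappa)\tau}\le y_\tau^{1-\kappa}y_0^{\kappa}\le\theta y_\tau.$$
Start at $\tau=H$ and multiply $\tau$ by $1-\kappa$ until $\tau\le(\ln\theta)/L$. This takes $O(\log L)$ steps. At that point $y_0\le e^{\tau L}y_\tau\le\theta y_\tau$, and we step to $\tau=0$.

Next consider the sources $s+\mu z$, whose solutions are $x+\mu y_0$. At $\mu=\Gamma$ the solution lies between $\Gamma y_0$ and $2\Gamma y_0$. Divide $\mu$ by $\theta$ until $\mu\le1/L$, which takes $O(1)$ steps. The solution then lies between $x$ and $2x$, and we step to $\mu=0$.

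At every step the previous result supplies an estimate within a factor $2\theta$. Apply Lemma 4 at each step with $\beta=2\theta$ and $\eta=1/(4L)$. ◀

▶ **Lemma 6.** *Given $x$ with relative error $1/2$, and $1\le k\le N^{O(1)}$, we can w.h.p. compute $x$ with relative error $N^{-k}$ in $O(k\log L)$ rounds and $O(km(\theta L\Lambda)^{15})$ communication.*

**Proof.** Suppose that $\hat x=(1\pm\eta)x$ with $\eta\le1/2$. The residual $\rho=s+\hat xA-\hat x$ satisfies $\rho K=x-\hat x$. Since $\rho=(\hat x-x)A-(\hat x-x)$, we have $|\rho|\le2\eta x$.

The sources $6\hat x+\rho/\eta$ and $6\hat x$ therefore lie between $x$ and $11x$, and their solutions lie between $x$ and $11Lx$. Estimate both solutions by Lemma 4, with $z=\hat x$, $\beta=22L$ and error $1/(22L\theta)$. Adding $\eta$ times the difference of the two estimates to $\hat x$ gives relative error $\eta/\theta$. Repeat $O(k)$ times. ◀

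## 5 Ladder Indexes

### 5.1 Hints, Ladders and Tables

Let $s$ be a positive source with solution $x$. A **$\Delta$-hint** for $s$ is a positive vector $f_0\preceq x$ such that $(x,f_0)$ has in-degree below $\Delta$.

The vector $s$ is a $\Delta$-hint whenever $\Delta>N$. A 1-hint satisfies $f_0\approx x$, as one sees by taking $u=y$ in (2).

Throughout this section we fix $s$, its unknown solution $x$, and a known $\Delta$-hint $f_0$, where $\Delta$ is a multiple of $\theta^c$. Put
$$\Delta'=\Delta/\theta^c,\qquad D=64\theta^2\Delta,\qquad R=512\theta^{c+2}\Lambda.$$
A *subcall* receives a block, possibly reversed, a positive source on it, and a $\Delta'$-hint. It returns the solution with relative error $1/2$. Section 6 implements subcalls recursively.

A **ladder** on a block is a sequence of closed positive vectors
$$g=g_0\succeq g_1\succeq\cdots\succeq g_q=f,\qquad q=c^4,$$
such that $f_0\preceq f\preceq x\preceq g$ on the block, and each *rung* $(g_j,g_{j+1})$ has in-degree and out-degree below $D$. We call $f$ the *floor* and $g$ the *ceiling*. Informally, weight that starts at the top of a rung stays above its bottom at only a few destinations.

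Fix a rung $(h,h')$, and let $E$ be the set (2) for a threshold $\Gamma_0$ that witnesses both degree bounds. Write $E^-(y)=\{u:(u,y)\in E\}$ and $E^+(u)=\{y:(u,y)\in E\}$. The algorithm never computes $E$. A **table** for the rung has two components.

- There are $R$ independent random sets $U$. Each contains every vertex of the block independently with probability $1/(4D)$.
- There is a nonnegative matrix $\tilde K\preceq K$ whose number of nonzero entries is at most $2R$ times the number of vertices in the block.

We require the following for some threshold $\Gamma_*\ge\Gamma_0$. Call $(u,y)$ *heavy* if $h(u)K(u,y)>\Gamma_*h'(y)$.

> **(T)** If $(u,y)$ is heavy, and some $U$ satisfies $U\cap E^-(y)=\{u\}$ or $U\cap E^+(u)=\{y\}$, then $\tilde K(u,y)\approx K(u,y)$.

An **index** for a block is a ladder together with $2c^2+2$ tables for each rung, all with independently drawn sets.

A single layer needs no ladder or tables, since $K=I$ there. Its floor is $f_0$. Its ceiling is the constant $\|s\|_1(1+\|A\|_1)^L$, which bounds $x$; here $\|\cdot\|_1$ is the sum of all entries.

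### 5.2 Using an Index

▶ **Lemma 7.** *Let $\sigma\preceq g$ be a source on an indexed block, independent of the random sets in one chosen table per rung. Then we can w.h.p. compute a vector $\approx\sigma K+f$. This takes $q$ successive subcalls, $O(1)$ further rounds, and further communication $O(R)$ times the size of the block. The mirror image also holds.*

**Proof.** For a single layer, return $\sigma+f$. Otherwise let $X=\sigma K$. We compute $Y_j\approx X+g_j$ for $j=0,\ldots,q$. Since $g$ is closed, $X\preceq g$, so we can take $Y_0=g$. Suppose that $Y_j$ is known, and write $(h,h')=(g_j,g_{j+1})$.

*Removing the known values.* Suppose that $Y_j$ is within a factor $\Gamma$ of $X+h$, and let $F=\{v:Y_j(v)>2\Gamma h(v)\}$. On $F$ we have $X>h$, so $Y_j\approx X$ there. Outside $F$ we have $X\preceq h$. Define $\sigma'=0$ on $F$, and
$$\sigma'(v)=\sigma(v)+\sum_{u\in F}Y_j(u)A(u,v)\qquad(v\notin F).$$
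Let $X'=\sigma'K$. Since $X=\sigma+XA$, we have $\sigma'\preceq X$ and $\sigma'\preceq h$. Closedness gives $X'\preceq X$ and $X'\preceq h$.

Conversely, $X\preceq X'$ outside $F$. Indeed, a path ending outside $F$ either avoids $F$ or can be split at its last vertex in $F$.

Let $X''$ be the solution for the positive source $\sigma'+h'$. Then $X''\approx X'+h'$, and hence
$$X''+Y_j|_F\approx X+h'.$$
One subcall for $X''$ therefore gives $Y_{j+1}$, provided that we can supply a $\Delta'$-hint.

*The hint.* We claim that
$$f'=h'+(\sigma'\tilde K)\tilde K$$
is such a hint. By (1), $f'\preceq X''$.

Fix $y$ and put $\varphi(z)=X'(z)K(z,y)$. Let $\varphi^*$ be the $\Delta'$-th largest value of $\varphi$, or zero if the block has fewer than $\Delta'$ vertices. Since $h'$ is closed,
$$X''(z)K(z,y)\preceq\varphi(z)+h'(y).$$
Fewer than $\Delta'$ vertices have $\varphi(z)>\varphi^*$, so it suffices to prove $\varphi^*\preceq f'(y)$.

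This is immediate if $\varphi^*\le\Gamma'h'(y)$, where $\Gamma'$ is a threshold fixed below. Otherwise let $P$ be a set of $\Delta'$ vertices with $\varphi(z)\ge\varphi^*$. For each $z\in P$, choose $u_z$ with $\sigma'(u_z)K(u_z,z)\ge X'(z)/N$. From $X'\preceq h$, $\sigma'\preceq h$ and the closedness of $h'$, we obtain
$$\frac{h(z)K(z,y)}{h'(y)}\succeq\frac{\varphi(z)}{h'(y)},\qquad
\frac{h(u_z)K(u_z,z)}{h'(z)}\succeq\frac{X'(z)}{h'(z)}\succeq\frac{\varphi(z)}{h'(y)}.$$
Take $\Gamma'$ large enough that both $(z,y)$ and $(u_z,z)$ are heavy.

For one random set $U$, consider the event
$$U\cap\bigl(E^-(y)\cup E^+(u_z)\bigr)=\{z\}.$$
Its probability is at least $\frac1{4D}(1-\frac1{4D})^{2D}\ge\frac1{8D}$. These events are disjoint for distinct $z\in P$, because $P\subseteq E^-(y)$. So one of them occurs with probability at least $\Delta'/(8D)=\Lambda/R$.

With probability at least $1-e^{-\Lambda}$, this happens for one of the $R$ sets. For the corresponding $z$, property (T) gives
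$$f'(y)\ge\sigma'(u_z)\tilde K(u_z,z)\tilde K(z,y)\succeq\varphi(z)\ge\varphi^*.$$
A union bound over $y$ proves the claim.

The argument uses only closedness, the degree bounds and (T). All three are preserved under mirror images. ◀

We combine the indexes of consecutive blocks by a procedure called a *sweep*.

▶ **Lemma 8.** *Let a block be the union of $p$ consecutive indexed blocks. Let $f$ and $g$ be the concatenations of their floors and ceilings. Suppose that $\sigma$ is a source with $f\preceq\sigma K\preceq g$, independent of the random sets in the tables used. Then we can w.h.p. compute $\sigma K$ with relative error $1/2$ by $p$ successive applications of Lemmas 7 and 5. The mirror image also holds.*

**Proof.** Visit the parts in order. On each part, form a local source from $\sigma$ and the weight entering from the previous part, as estimated there.

Inductively, the exact solution of this local source is within $(1\pm\frac1{4L})^j$ of $\sigma K$, where $j$ parts have been visited. In particular it lies roughly between the part's floor and ceiling. Lemma 7 therefore applies and estimates it roughly. Polishing then gives it with relative error $1/(4L)$, which continues the induction. Since $p\le L$, the accumulated relative error is at most $1/2$. ◀

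### 5.3 Building an Index

We build the index of a block from the indexes of its parts. Let $f$ and $g$ be their concatenated floors and ceilings.

Since $f\le fK\preceq xK\preceq x\preceq g$, a sweep computes $\bar f\approx fK$. The mirror image, with source $1/g$, computes a vector that we denote by $1/\bar g$. Both $\bar f$ and $\bar g$ are closed on the whole block, and
$$f_0\preceq f\preceq\bar f\preceq x\preceq\bar g\preceq g.$$

For any source $\sigma\preceq\bar g$, we can now sweep with $\sigma+\bar f$ and obtain a vector $\approx\sigma K+\bar f$. We call this a *probe*. Probes in the reversed block are available with $(1/\bar g,1/\bar f)$ in place of $(\bar f,\bar g)$.

The next lemma lowers a vector, in a constant number of steps, to below a target that need not be known.

▶ **Lemma 9.** *Let $b,h_0,z$ be closed positive vectors with $\bar f\preceq b\preceq h_0\preceq\bar g$ and $b\preceq z$. Suppose that $(h_0,z)$ has out-degree below an integer $d$. Given $b$, $h_0$ and $d$, we can w.h.p. compute closed vectors*
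$$h_0\succeq h_1\succeq\cdots\succeq h_{c^2}\succeq b$$
*such that $h_{c^2}\preceq z$ and every $(h_j,h_{j+1})$ has in-degree below $8\theta d$. This takes $c^2$ successive batches of $\Lambda$ parallel probes.*

**Proof.** Given $h_j$, draw $\Lambda$ sets $S$, each containing every vertex independently with probability $1/(4\theta d)$. Probe each source $h_j|_S$. Let $h_{j+1}$ be $b$ plus the entrywise median of the results.

Let $\mu$ be the entrywise median of the exact vectors $(h_j|_S)K$, so that $h_{j+1}\approx b+\mu$. Each of these vectors, and hence $\mu$, has a value at $y$ that is at least $K(u,y)$ times its value at $u$. Also $\mu\le h_jK\preceq h_j$. Thus $h_{j+1}$ is closed and $b\preceq h_{j+1}\preceq h_j$.

Fix $y$. List the numbers $h_j(u)K(u,y)$ as $v_1\ge v_2\ge\cdots$, padded with zeros. A random set misses $8\theta d$ given vertices with probability at most $e^{-2}<1/4$. It meets $\theta d$ given vertices with probability at most $1/4$. By Hoeffding's inequality, w.h.p.
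$$v_{8\theta d}\le\mu(y)\le Nv_{\theta d+1}. \tag{3}$$
The first inequality gives the in-degree bound.

We show by induction that $h_j\preceq z$ outside a set $Z_j$ of at most $N/\theta^j$ vertices. This is trivial for $j=0$.

Call $(u,y)$ *large* if $h_j(u)K(u,y)>\Gamma z(y)$. Choose $\Gamma$ so that two conditions hold.

- No $u\notin Z_j$ starts a large pair. This is possible because $z$ is closed.
- Every $u$ starts fewer than $d$ large pairs. This is possible because $h_j\preceq h_0$.

There are then at most $d|Z_j|$ large pairs. Let $Z_{j+1}$ consist of the vertices that end more than $\theta d$ of them, so that $|Z_{j+1}|\le|Z_j|/\theta$. Every other $y$ has $v_{\theta d+1}\le\Gamma z(y)$. By (3) and $b\preceq z$, it satisfies $h_{j+1}(y)\preceq z(y)$.

Finally, $Z_{c^2}$ is empty because $\theta^{c^2}>N$. ◀

▶ **Lemma 10.** *Given indexes for the parts of a block, we can w.h.p. build an index for the block with $O(R\log N)$ sweeps, arranged in $2c^2+2$ successive batches.*

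**Proof.** The first batch computes $\bar f$ and $\bar g$.

*The ladder.* Since $f_0\preceq\bar f$, the pair $(x,\bar f)$ has in-degree below $\Delta$. Apply Lemma 9 in the reversed block, with $h_0=1/\bar f$, $b=1/\bar g$, $z=1/x$ and $d=\Delta$. Taking reciprocals gives closed vectors
$$\bar f=p_0\preceq p_1\preceq\cdots\preceq p_{c^2}\preceq\bar g,\qquad x\preceq p_{c^2},$$
where each $(p_{i+1},p_i)$ has out-degree below $8\theta\Delta$.

For all $i$ in parallel, apply Lemma 9 in the forward direction, with $h_0=p_{i+1}$, $b=z=p_i$ and $d=8\theta\Delta$. The resulting sequence ends at a vector $\approx p_i$, which we replace by $p_i$. Its consecutive pairs have in-degree below $D$. They also inherit the out-degree bound of $(p_{i+1},p_i)$. Concatenating these sequences gives a ladder with floor $\bar f$ and ceiling $p_{c^2}$.

*The tables.* All tables are built in the last batch. Fix a rung $(h,h')$ and one of the random sets $U$. Give the vertices distinct binary names of length $\lceil\log_2N\rceil$. For each bit position, split $U$ into two *halves* according to that bit.

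Probe $h|_S$, where $S$ is $U$ or any of its halves, and add $h'$ to the result. This gives a vector $o_S$ within some factor $\Gamma_1$ of $(h|_S)K+h'$. Put
$$\Gamma_2=\Gamma_1(N\Gamma_0+1),\qquad\Gamma_3=2\Gamma_1(N\Gamma_1\Gamma_2+1).$$
Call a half $S$ *quiet at $y$* if $o_S(y)\le\Gamma_2h'(y)$. A half disjoint from $E^-(y)$ is quiet. Every vertex $u$ in a quiet half satisfies $h(u)K(u,y)\le\Gamma_1\Gamma_2h'(y)$.

Suppose that $o_U(y)>\Gamma_3h'(y)$ and that every bit position has a quiet half. Then at most one vertex $u\in U$ belongs to no quiet half. By the choice of $\Gamma_3$, the other vertices and the term $h'(y)$ account for less than half of $((h|_U)K+h')(y)$. So $u$ exists, and $h(u)K(u,y)\approx o_U(y)$. The halves that are not quiet spell its name. In this case, record
$$\tilde K(u,y)=o_U(y)/h(u).$$

Every recorded value is thus $\approx K(u,y)$. A pair is certainly recorded if $U\cap E^-(y)=\{u\}$ and $h(u)K(u,y)>\Gamma_1\Gamma_3h'(y)$.

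The mirror image handles the case $U\cap E^+(u)=\{y\}$. Keep one value for each recorded pair and set all other entries to zero. Each set $U$ records at most one entry per vertex in each direction. This gives the size bound and (T). ◀

**Independence.** An index is used either in the $2c^2+2$ batches that build its parent's index or in one final sweep. We give each batch its own table on each rung. The source that reaches a table depends only on the ladders, on fresh random choices, and on results from earlier batches, earlier parts of its sweep and earlier rungs. None of these depends on that table's random sets. This is the independence required by Lemmas 7 and 8.

## 6 The Path-Sum Algorithm

For $0\le r\le i\le c$, the procedure $\mathrm{Solve}(r,i)$ receives a block, a positive source and a $\theta^{ci}$-hint. It returns the solution with relative error $1/2$. If $r<i$, we require that the block have at most $a^{ci}$ layers. The parameter $r$ limits how deeply index constructions are nested.

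```
Solve(r, i):
1  if i = 0: polish the hint and return the result
2  if r = 0: compute the solution layer by layer and return it
3  if r < i: cut the block into at most a^c parts,
             each with at most a^(c(i-1)) layers
   if r = i: take the whole block as the only part
4  index all parts in parallel, starting from single layers and
     merging at most a blocks at a time (Lemma 10);
     subcalls use Solve(r-1, i-1)
5  sweep the parts with the given source (Lemma 8);
     subcalls use Solve(min(r, i-1), i-1)
```

**Figure 1** The path-sum algorithm.

▶ **Lemma 11.** *Let $Z=\theta^c(\theta L\Lambda)^{15}$. On a block of size $m'$, $\mathrm{Solve}(r,i)$ is correct w.h.p. It takes $O(a^{r+c(i-r)}\log^2L)$ rounds and $O(m'Z^{r+1})$ communication.*

**Proof.** *Correctness.* Line 1 is correct because a 1-hint is a rough estimate. Line 5 meets the hypothesis of Lemma 8 because every index satisfies $f\preceq x\preceq g$. All subcalls receive $\theta^{c(i-1)}$-hints and meet the length requirement.

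Line 4 has at most $c^2$ levels of merging, and the recursion has depth at most $c$. Sweeps and subcalls always return relative error $1/2$. Hence all exponents hidden in rough comparisons stay bounded in terms of $c$.

There are $N^{O(1)}$ sampling steps in total. Each fails with probability $e^{-\Omega(\Lambda)}$ when its hypotheses hold. A union bound proves correctness.

*Rounds.* Let $T(r,i)\ge\log^2L$ bound the number of rounds. Lines 1 and 2 give the claim for $r=0$. Line 4 runs $O(1)$ batches of sweeps, each over at most $a$ blocks. Therefore
$$T(r,i)=O\bigl(a\,T(r-1,i-1)+a^c\,T(r,i-1)\bigr)\qquad(0<r<i),$$
$$T(i,i)=O\bigl(a\,T(i-1,i-1)\bigr)\qquad(i>0).$$
The stated bound follows by induction on $i$.

*Communication.* Let $C(r,i)$ be the communication per unit of block size. Then $C(0,i)=O(Z)$. The blocks on one level of merging are disjoint. The number of sweeps used to build an index is $O(Z)$. The costs per unit size of polishing and of applying a table are also $O(Z)$. Hence
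$$C(r,i)=O\bigl(Z\,(Z+C(r-1,i-1))+C(\min(r,i-1),i-1)\bigr),$$
which is $O(Z^{r+1})$ by induction. ◀

▶ **Theorem 12 (Second Main Result).** *Fix $0<\alpha<1$ and $\delta>0$, and let $1\le k\le N^{O(1)}$. For a layered graph as in Section 3.4 and any nonnegative source $s$, every entry of $sK$ can be computed w.h.p. with relative error $N^{-k}$. This takes $O(L^{1-\alpha}+k\log L)$ rounds and $k\,L^{O(1)}mN^{\alpha+\delta}$ communication. In particular, zero entries are reported as zero.*

**Proof.** First suppose that $s$ is positive. Put $r=\lceil\alpha c\rceil+1$, with $c$ large enough that $r<c$. We have $a^{c^2}\ge L$ and $\theta^{c^2}>N$, so we may call $\mathrm{Solve}(r,c)$ with the hint $s$. Then apply Lemma 6.

The call takes $O(L^{1-r/c+r/c^2}\log^2L)$ rounds. Since $r/c\ge\alpha+1/c$ and $r/c^2<1/c$, this is $O(L^{1-\alpha})$. Moreover,
$$Z^{r+1}=O\bigl(N^{\alpha+18/c}(L\Lambda)^{15c}\bigr).$$
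Choosing $c>19/\delta$ gives the communication bound.

For a general source, let $\omega$ be the minimum of 1 and the positive entries of $s$ and $A$. Every nonzero entry of $sK$ is at least $\omega^L$. Put $\eta=N^{-k}$, and add
$$\frac{\eta\,\omega^L}{8N(1+\|A\|_1)^L}$$
to each entry of $s$. This changes each entry of the solution by at most $\eta\omega^L/8$. Solve with relative error $\eta/8$, and replace estimates below $\omega^L/2$ by zero. ◀

## 7 Bounded-Width Joins

Give every input tuple a positive integer weight of at most $\mathrm{IN}^{O(1)}$. The weight of an answer is the product of the weights of its $n$ tuples. The *marginal* of a tuple is the total weight of the answers that use it. Unit weights give counts.

▶ **Theorem 13 (First Main Result).** *Fix $0<\alpha<1$ and $\delta>0$, and let $1\le k=O(n)$. Let $Q$ be given with a GHD of width $w$ and intersection width $iw$. Under the assumptions of Section 3.2, the total weight of its answers and all marginals can be computed w.h.p. with relative error $\mathrm{IN}^{-k}$. This takes $O(n^{1-\alpha}+k\log^2n)$ rounds and $n^{O(1)}\mathrm{IN}^{w+\alpha\cdot iw+\delta}$ communication.*

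**Proof.** *Materialization.* Assign each relation to one node that contains its attributes. For each node $v$, join the relations in $\lambda(v)$ and project onto $\chi(v)$. Semijoin the result with the relations assigned to $v$. Also semijoin it with the projections onto $\mathrm{sep}(v)$ of at most $iw$ relations that cover $\mathrm{sep}(v)$. Call the result $B_v$.

For $t\in B_v$, let $\mathrm{wt}(t)$ be the product of the weights of its projections in the relations assigned to $v$. The answers of $Q$ correspond to consistent choices of one tuple from each $B_v$, and weights are preserved. Each $B_v$ has at most $\mathrm{IN}^w$ tuples and at most $\mathrm{IN}^{iw}$ distinct values on $\mathrm{sep}(v)$. This stage takes $O(1)$ rounds and $n^{O(1)}\mathrm{IN}^w$ communication.

*Messages.* Write $t_v$ for the projection of $t$ onto $\mathrm{sep}(v)$. The usual sum-product messages are
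$$\mathrm{up}_v(y)=\sum_{t\in B_v:\,t_v=y}\mathrm{wt}(t)\prod_{u\text{ child of }v}\mathrm{up}_u(t_u)$$
and, for a child $u$ of $v$,
$$\mathrm{down}_u(y)=\sum_{t\in B_v:\,t_u=y}\mathrm{down}_v(t_v)\,\mathrm{wt}(t)\prod_{u'\ne u\text{ child of }v}\mathrm{up}_{u'}(t_{u'}).$$
We need $\mathrm{down}_u$ only on values that occur in $B_u$. At the root, $\mathrm{down}=1$ and $\mathrm{up}$ is the total weight.

The marginal of $t\in B_v$ is $\mathrm{down}_v(t_v)\,\mathrm{wt}(t)\prod_u\mathrm{up}_u(t_u)$, with the product over the children of $v$. Marginals of input tuples are sums of these.

*Reduction to layered graphs.* Decompose the tree into heavy paths [18]: each node continues its path into a child with the largest subtree, and its other children are *light*.

For a heavy path $v_1,\ldots,v_\ell$, listed from the top, let layer $j$ consist of the values of $B_{v_j}$ on $\mathrm{sep}(v_j)$. Let layer $\ell+1$ be a single vertex. Each $t\in B_{v_j}$ gives an edge from $t_{v_j}$ to $t_{v_{j+1}}$ if the latter vertex exists, or to the last vertex if $j=\ell$. Its weight is $\mathrm{wt}(t)$ times the up-messages of the light children of $v_j$. Parallel edges are added together, and empty layers receive an isolated vertex.

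The up-messages on this path form the solution in the reversed graph, with source 1 at the last vertex. The down-messages form the solution in the forward graph, with source $\mathrm{down}_{v_1}$.

Let $n'=O(n)$ be the number of tree nodes. Apply Theorem 12 with $N=n'\mathrm{IN}^{iw}+1$, with $\delta/iw$ in place of $\delta$, and with error $N^{-k-3}$.

*Schedule.* Put a heavy path in group $j$ if the subtree of its top node has size in $[2^j,2^{j+1})$. Its length is below $2^{j+1}$, and its light children start paths in lower groups.

Compute up-messages in increasing order of groups and then down-messages in decreasing order, treating the paths of a group in parallel. The down-message at the top of a path takes $O(1)$ rounds from the formula above. The number of rounds is
$$\sum_{j\le\log_2n'}O\bigl(2^{j(1-\alpha)}+k\log n\bigr)=O(n^{1-\alpha}+k\log^2n).$$
The graphs have total size $O(n\,\mathrm{IN}^w)$, which gives the communication bound.

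*Error.* Every product combines messages from disjoint parts of the tree. So each of the at most $2n'$ applications of Theorem 12 contributes at most one error factor to any message or marginal. The resulting factor $(1\pm N^{-k-3})^{2n'}$ lies within $1\pm\mathrm{IN}^{-k}$. ◀

▶ **Corollary 14.** *In the setting of Theorem 13, suppose that $Q$ has an answer, and let $C$ be a constant. An answer can be sampled in proportion to its weight, up to total variation distance $\mathrm{IN}^{-C}$, in $O(n^{1-\alpha})$ rounds with the same communication bound.*

**Proof.** Compute the up-messages with a sufficiently large constant $k$. For each node $v$ and each $y$ with $\mathrm{up}_v(y)>0$, independently choose $t\in B_v$ with $t_v=y$, in proportion to its estimated term in $\mathrm{up}_v(y)$.

These choices map separator values at each node to separator values at its children. Compose the maps from the root by pointer doubling, in $O(\log n)$ rounds. This selects a consistent tuple at every node.

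With exact messages, the conditional probabilities telescope to the desired distribution. The estimates change the probability of each answer by a factor $(1\pm\mathrm{IN}^{-k})^{O(n)}$. Since $n\le\mathrm{IN}$, this error and the failure probability can together be made smaller than $\mathrm{IN}^{-C}$. ◀

▶ **Corollary 15.** *In the setting of Theorem 13, put $\ell=\log_{\mathrm{IN}}(\mathrm{IN}+\mathrm{OUT})$. The following hold w.h.p.*

1. *$\mathrm{OUT}$ can be computed exactly in $O(n^{1-\alpha}+\ell\log^2n)$ rounds with the same communication bound.*
2. *The join can be listed in $O(n^{1-\alpha}+\ell\log n)$ rounds with $n^{O(1)}\mathrm{OUT}$ additional communication.*

**Proof.** Use unit weights, and note that $\ell=O(n)$.

For (1), run Theorem 13 with $k=1$ to estimate $\ell$. Run it again with $k=\ell+O(1)$, chosen so that the absolute error is below $1/2$, and round.

For (2), use $k=1$ and delete the tuples of each $B_v$ whose marginal is zero. The join over any connected set of nodes is now a projection of the output, so it has at most $\mathrm{OUT}$ tuples.

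List the nodes along an Euler tour and join their relations in a balanced binary order. Every interval of the tour is connected, so every intermediate result has at most $\mathrm{OUT}$ tuples. There are $O(\log n)$ levels of binary joins, each taking $O(\ell)$ rounds by Lemma 3. ◀

## 8 Conclusions and Future Work

For approximate counting and sampling, the depths and widths of a query's decompositions do not determine its tradeoff between rounds and communication. On acyclic queries, every positive increase in the communication exponent buys a polynomial saving in rounds.

Three questions remain. First, is $1-\alpha$ the best possible exponent of $n$? Second, can exact counting be done in $o(n)$ rounds with subquadratic communication when there are $\mathrm{IN}^{\Theta(n)}$ answers? Our bound gives no saving in that case, and our method does not handle weights of both signs. Third, can the factor $n^{O(1)}$ in the communication be made nearly linear?

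## References

[1] F. N. Afrati, M. R. Joglekar, C. Ré, S. Salihoglu, and J. D. Ullman. GYM: A multiround distributed join algorithm. ICDT 2017. arXiv:1410.4156.

[2] V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg, and T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: Near-linear work and sub-square-root depth. arXiv:2605.03892.

[3] P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. PODS 2013.

[4] H. L. Bodlaender and T. Hagerup. Tree decompositions of small diameter. MFCS 1998.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS 55(3), 1997.

[6] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS 2016.

[7] G. Cormode and S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. ACM TODS 30(1), 2005.

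[8] J. T. Fineman. Nearly work-efficient parallel algorithm for digraph reachability. STOC 2018.

[9] M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.

[10] W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA 2003.

[11] G. Hoppenworth, G. Z. Li, S. Mahabadi, and J. Tarnawski. Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061.

[12] X. Hu and K. Yi. Instance and output optimal parallel algorithms for acyclic joins. PODS 2019.

[13] A. Jambulapati, Y. P. Liu, and A. Sidford. Parallel reachability in almost linear work and square root depth. FOCS 2019.

[14] M. Joglekar, R. Puttagunta, and C. Ré. Aggregations over generalized hypertree decompositions. arXiv:1508.07532.

[15] S. Kogan and M. Parter. $\tilde O(1)$-depth parallel reachability faster than transitive closure. arXiv:2608.13231.

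[16] J. Łącki, S. Mitrović, K. Onak, and P. Sankowski. Walking randomly, massively, and efficiently. STOC 2020.

[17] R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. STOC 2014.

[18] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. JCSS 26(3), 1983.

[19] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. SIAM J. Comput. 20(1), 1991.

[20] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.
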